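# Slightly More Trees than Attributes Provably Reveal a Random Forest's Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a random forest gives away its training set once it has slightly more trees than the data have attributes. The result concerns Breiman's algorithm with its usual defaults: bootstrap aggregation, greedy Gini splits among $\lfloor\sqrt M\rfloor$ of the $M$ binary attributes, and fully grown trees. Suppose that $N$ examples are drawn from an unknown distribution with density bounded above and below, where $M^4\le N\le 2^{(1-\Omega(1))M}$. Then $M^{1+\varepsilon}$ trees suffice to recover all but a vanishing fraction of the examples without error. If $N\le\exp(M^{c})$ for a small constant $c$, they suffice to recover the whole dataset. With $o(M/\log M)$ trees, every attack recovers only a vanishing fraction. Our attack reads only splits and predicted classes, so neither bagging nor deleting the node counts changes the exponent of this threshold.

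## 1. Introduction

Random forests (RFs) are often trained on personal records and then shared. Ferry et al. (2024a) showed experimentally that this can disclose the records. Their constraint programming attack uses the class counts stored in the nodes. Without bagging, it rebuilt datasets of up to 1,500 examples. With bagging, its accuracy on datasets of 100 examples levelled off at about 90–95%, which they attributed to a protection inherent in bagging. They also proved that reconstruction is NP-hard in the worst case, and asked whether the counts could be dispensed with.

A data holder could therefore still hope to be safe by using a large dataset, keeping bagging on, and deleting the counts. We show that, asymptotically, these three measures fail even in combination. Our contributions are:

- A reconstruction guarantee for the greedy RF algorithm, with or without bagging and without counts. The number of trees it needs does not depend on $N$.
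- A lower bound with the same exponent, valid even if all counts are released. The threshold is thus $M^{1\pm o(1)}$ trees.
- An explicit attack that tests candidate examples one at a time. It takes time $4^M\,\mathrm{poly}(M)$, which is polynomial in $N$ when $M=O(\log N)$.
- A black-box characterization without bagging: in the regime of exact recovery, the training inputs are precisely the inputs that receive a unanimous vote.

## 2. Technical Background

**Data.** Fix $\kappa\in(0,1/2]$. The training set $D=\{(x_k,y_k)\}_{k=1}^N$ consists of independent draws from a distribution $P$ on $\{\pm1\}^M\times\{\pm1\}$. We assume
$$\kappa\le 2^{M+1}P(x,y)\le 1/\kappa,\qquad M^4\le N\le 2^{(1-\kappa)M}.\tag{1}$$
This includes uniform attributes with an arbitrary class-probability function bounded away from 0 and 1. Distances are Hamming distances. Asymptotics refer to $M\to\infty$, uniformly in $P$ and $N$.

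**Training.** Trees are independent given $D$. Each tree has a weight vector $w$. With bagging, $w_k$ counts the occurrences of $k$ in $N$ uniform draws. Without bagging, $w_k=1$. Example $k$ is *in-bag* if $w_k>0$.

A *cell* of depth $d$ is a subcube that fixes $d$ attributes. Its other attributes are *free*. Each node is a cell. A node is a leaf, labelled by weighted majority, if its in-bag examples all share their class or all share their attribute vector.

Otherwise, the attributes are put in a fresh uniformly random order, and the first $m=\lfloor\sqrt M\rfloor$ are the *candidates*. The node splits on the non-constant candidate with the largest Gini decrease, with ties broken by the order. If all candidates are constant, the first non-constant attribute is used.

Within a node, let $W_\pm$ be the class weights. For an attribute $j$, let $S_\pm=\sum_{k:y_k=\pm1}w_kx_{kj}$. Put $W=W_++W_-$ and $S=S_++S_-$. The weighted Gini decrease equals $2G_j^2/W$, where the *score* is
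$$G_j=\frac{|W_-S_+-W_+S_-|}{\sqrt{W^2-S^2}}.\tag{2}$$
Constant attributes have score $-\infty$.

**Probabilistic tools.** Besides the Chernoff, Hoeffding and Bernstein bounds, we use two results.

*(T1)* Let $F=\sum_\omega p_\omega f_\omega$ be a convex combination of $[-2,2]$-valued functions of independent variables. Suppose that, for each variable, the functions depending on it have total weight at most $\rho$. Then $\Pr(|F-\mathbb EF|\ge s)\le2e^{-s^2/(8\rho)}$.

This is a weighted read-$k$ bound (Gavinsky et al., 2015). Indeed, the generalized Hölder inequality of Finner (1992) gives $\mathbb Ee^{\lambda F}\le\prod_\omega(\mathbb Ee^{\lambda\rho f_\omega})^{p_\omega/\rho}$, and Hoeffding's lemma bounds each factor.

*(T2)* Let $L\to\infty$, and let random vectors $X\in\mathbb R^2$ satisfy $L^{-1}\ln\mathbb Ee^{L\langle s,X\rangle}\to|s|^2/2$ for all $s$. Then $X$ lies in any fixed ball centered at $x$ with probability at least $e^{-L(|x|^2/2+o(1))}$. This is the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6).

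## 3. Related Works

Reconstruction attacks go back to Dinur & Nissim (2003). Gambs et al. (2012) and Ferry et al. (2024b) describe the datasets compatible with a single interpretable model. The closest work is that of Ferry et al. (2024a), which Gorgé et al. (2025) extend to differentially private forests. Both attacks use counts, and their success is established empirically. Kuboyama (2026) recovers regression targets from tree ensembles when the attributes are known. We know of no earlier guarantee for recovering unknown attribute vectors from a greedily trained forest.

Our statistic formalizes the picture of Wyner et al. (2017), in which a forest is smooth apart from spikes at its training points. Arnould et al. (2023) bound the volume of these spikes for continuous attributes. Reconstruction also requires excluding spurious spikes among exponentially many inputs. Levi & Dagan (2026) likewise turn membership tests into reconstruction, on distributions designed by the adversary. Our use of maximal disjoint families follows Erdős & Tetali (1990).

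**Attack model.** *The adversary sees the splits and the predicted class of each leaf, and knows $N$, $M$ and $\kappa$. The counts, the random seeds and the distribution $P$ are hidden.*

## 4. Illustrative Example

Suppose that a node reached through $f_1=+$ contains three examples.

| $k$ | $f_1$ | $f_2$ | $f_3$ | $f_4$ | class |
|---|---|---|---|---|---|
| 1 | + | + | + | + | + |
| 2 | + | − | − | + | − |
| 3 | + | − | − | − | − |

If the candidates are $f_2$ and $f_3$, each is chosen with probability $1/2$. In both cases the average prediction over the node is 0. Call the prediction minus this local average the *residual*. Each training example has a residual equal to its class. The non-member $(+,+,-,+)$ has mean residual zero.

Now consider $(-,+,+,+)$. It shares the residual of example 1 in every tree that does not test $f_1$ on its path. Looking only at the trees that do test $f_1$ tells the two apart. Our attack applies this check to every set of attributes.

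## 5. Threshold Results

**Theorem 5.1.** *For every $\kappa$ and $\varepsilon>0$, there are $c>0$ and an attack running in time $4^M\mathrm{poly}(M)$ with the following property. Assume (1), and let the forest have at least $M^{1+\varepsilon}$ trees, trained with or without bagging. With probability $1-o(1)$:*

1. *the output misses at most $N/M^3$ training examples and contains at most $N/M^3$ other pairs;*
2. *if $N\le\exp(M^c)$, the output is exactly the training set.*

**Theorem 5.2.** *Under the conditions of part 2 and without bagging, with probability $1-o(1)$ the inputs on which all trees agree are exactly $x_1,\dots,x_N$.*

**Theorem 5.3.** *Assume (1), and let the forest have $T=o(M/\log M)$ trees, released with all class counts. Any attack that outputs at most $2N$ pairs recovers $o(N)$ examples, with probability $1-o(1)$. If $\log N=o(M)$, any reconstruction with $N$ rows gets at least a fraction $1/2-o(1)$ of the attribute values wrong under the best matching of rows, with probability $1-o(1)$.*

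*Proof of Theorem 5.3.* Fix the attack's coins. A tree has at most $N$ leaves, and its leaf counts sum to $N$. There are therefore $M^{O(NT)}=e^{o(NM)}$ possible forests, and at most that many outputs.

For fixed $s>0$, a fixed output contains $sN$ examples with probability at most $2^N(2N2^{-M}/\kappa)^{sN}=e^{-\Omega(NM)}$. For a fixed output and matching, the error is below $1/2-s$ with probability at most $\kappa^{-N}e^{-2s^2NM}$. Take a union bound over the outputs and, for the second statement, over the $N!$ matchings. ∎

## 6. Residual Testing Approach

**Parameters.** We may assume $\varepsilon\le1/25$. Choose $\delta\in(0,\kappa/8]$ such that the binary entropy of $2\delta$ is at most $\kappa/2$. Set
$$a=\varepsilon/4,\qquad \beta=a\delta/24,\qquad b=\beta^2,\qquad c=b/100,$$
$$q=M^{-6\beta},\qquad \theta=M^{-a/5},\qquad \tau=qM^{-1-a}/8.$$
The attack uses the first $T=\lceil M^{1+4a}\rceil$ trees.

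Write $n_d=N2^{-d}$. Let $d_0<d_1<d_2$ be the largest depths at which $n_d$ is at least $M^4$, $M^a$ and $M^b$, respectively. A *block* is a cell of depth $d_0$. Every cell of depth at most $d_2$ has at least $\kappa M$ free attributes.

**Statistics.** For a tree $t$ and an input $z$:

- $t(z)\in\{\pm1\}$ is the prediction.
- $\bar t(z)$ is the uniform average of $t$ over the depth-$d_2$ node containing $z$. If the path of $z$ ends earlier, $\bar t(z)=t(z)$.
- $r_t(z)=t(z)-\bar t(z)$ is the residual.
- $E_t(z,B)$ is the event that the path of $z$ tests an attribute of the set $B$ at a depth smaller than $d_1$.

**Test.** Accept $(z,y)$ if every nonempty $B\subseteq\{1..M\}$ satisfies
$$\frac1T\sum_tY_t\ge\tau|B|,\qquad\text{where } Y_t=\mathbf 1[E_t(z,B)]\,\big(y\,r_t(z)-q/8\big).\tag{3}$$

**Filter.** Scan the accepted pairs in any order. Keep a pair unless, in some tree, its depth-$d_0$ node already contains $M^5$ kept pairs. Output the kept pairs.

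Enumerating $z$, $y$ and $B$ gives the stated running time.

## 7. Analysis

### 7.1. Structure of a trained tree

The following three claims are proved in the appendices.

Let $I(C)$ be the set of indices of the examples in a cell $C$. Given $w$ and $I(C)$, these examples are independent, with density in $[\kappa^2,\kappa^{-2}]$ relative to the uniform law on $C\times\{\pm1\}$. A cell of depth $d$ is *balanced* if its number of examples, its total weight and its number of weight-one examples are all $\Theta(n_d)$. The implicit constants depend only on $\kappa$.

Let $\pi_C^w(j)$ be the probability, over the random order, that $j$ is a candidate and is selected at $C$. It is at most $m/M$, and it is zero at a leaf. Call $C$ *huge* if $n_d>\exp(M^c)$. Put $\theta_C=0$ for huge cells and $\theta_C=\theta$ otherwise.

We call $C$ *stable* if there is a set $J_C$ of attributes with $\pi^w_C(J_C)\ge1-M^{-9}$ such that
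$$\pi_C^{w'}(j)\ge(1-\theta_C)\,\pi^w_C(j)\quad\text{for all } j\in J_C\text{ and all weights with }\|w'-w\|_1\le M^{4c}.$$

**Claim 7.1.** *Condition on $w$ and $I(C)$, for a balanced cell $C$ of depth less than $d_1$. Then $C$ is unstable with probability at most $\exp(-M^c/4)$ if it is huge, and at most $\exp(-M^{3c})$ otherwise.*

A block is *regular* if it has the four properties below. In them, probabilities and expectations refer only to the random orders used to grow a subtree from the block.

- **(R0)** Its examples are pairwise more than $2\delta M$ apart. Its subcells of depth at most $d_2$ contain in-bag examples of both classes. Its subcells of depth less than $d_1$, including itself, are stable.
- **(R1)** For each of its in-bag examples $k$ and each set $B$, $\Pr(E_t(x_k,B))\ge|B|M^{-1-a}$.
- **(R2)** For each class $y$, the subtree grown from any subcell of depth $d_2$ satisfies $\mathbb E[1-y\bar t\,]\ge q$.
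- **(R3)** For each input $z$ in the block, with probability at least $1-M^{-3/2}$, the depth-$d_1$ node $U$ containing $z$ either contains an in-bag example within distance $\delta M$ of $z$, or satisfies $|\mathbb E[r_t(z)\mid U]|\le q^2$.

**Claim 7.2.** *Condition on $w$ and $I(C_0)$, for a balanced block $C_0$ whose weights are at most $M^{3c}$. Then $C_0$ is regular with probability at least $1-\exp(-M^{2c})$.*

An example is *isolated* if no other example lies within distance $2\delta M$ of it. A block is *good* if it is regular and all its examples are isolated. A cell of depth less than $d_0$ is *good* if it is stable. The other cells of depth at most $d_0$ are *bad*.

**Claim 7.3.** *With probability $1-M^{-\omega(1)}$ over $(D,w)$, the following hold.*

- *All cells of depth at most $d_0$ are balanced and contain in-bag examples of both classes.*
- *In any decision tree, at most $M^{-10}2^d$ nodes of each depth $d\le d_0$ are bad.*
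- *If $N\le\exp(M^c)$, no cell is bad.*

### 7.2. Proof of Theorem 5.1

Call $k$ *clean* if, given $D$, the path of $x_k$ in a random tree meets a bad cell with probability at most $M^{-2}$. By Claim 7.3, the expected number of examples that meet a bad cell in one tree is $O(NM^{-9})$. The expected number of unclean examples is therefore $O(NM^{-7})$.

If $N\le\exp(M^c)$, Markov's inequality applied to $\Pr(\text{some cell is bad}\mid D)$ shows that all examples are clean with probability $1-o(1)$.

In the next two steps we fix $D$, so the trees are independent and identically distributed.

**Clean examples are accepted.** Fix a clean $k$ and a nonempty $B$. Put $E=E_t(x_k,B)$ and $\alpha=\Pr(E,\,w_k>0)$. A path that meets no bad cell reaches a good block. Since $\Pr(w_k>0)\ge1-1/e$, (R1) gives
$$\alpha\ge|B|M^{-1-a}/2.$$

We next show that the trees omitting $k$ cannot dominate the event $E$:
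$$\Pr(E,\,w_k=0)\le2\alpha+2M^{-2}.\tag{4}$$
This is trivial without bagging. With bagging, take a bootstrap sample conditioned on $w_k=0$ and replace its first draw by $k$. The resulting vector $w'$ has the bootstrap law conditioned on $w'_k=1$, and $\|w-w'\|_1=2$.

Consider a path of $x_k$ down to depth $d_1$ that, under $w$, meets no bad cell and selects a candidate from $J_C$ at each node $C$. At most $2M^c$ of its nodes are not huge. Its probability under $w'$ is therefore at least $(1-\theta)^{2M^c}\ge1/2$ times its probability under $w$. All other outcomes have unconditional probability at most $M^{-2}+d_1M^{-9}$. Since $\Pr(w_k=1)\ge\Pr(w_k=0)$, this proves (4).

Now consider $Y_t$ for the pair $(x_k,y_k)$. Suppose that its block is good.

- If $k$ is in-bag, then $t(x_k)=y_k$. By (R2), $y_kr_t(x_k)$ has mean at least $q$ given the path down to depth $d_1$.
- If $k$ is out-of-bag, no in-bag example is within $\delta M$ of $x_k$. The second alternative of (R3) then applies.

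Using (4), we obtain
$$\mathbb EY_t\ge q\alpha-2q^2\alpha-\tfrac38q\alpha-O(M^{-3/2})\ge q\alpha/2,\qquad \mathbb EY_t^2=O(\alpha).$$
Since $\tau|B|\le q\alpha/4$, Bernstein's inequality shows that (3) fails with probability at most $\exp(-\Omega(Tq^2\alpha))\le\exp(-|B|M^{2a})$. Finally,
$$\sum_{B\neq\emptyset}\exp(-|B|M^{2a})\le\exp(-M^a).\tag{5}$$
Thus a clean example is rejected with probability at most $\exp(-M^a)$.

**Other inputs are rejected.** Let $z\notin\{x_1,\dots,x_N\}$. If an isolated example lies within $\delta M$ of $z$, it is the only example that does. In that case, let $B_z$ be the set of attributes on which it differs from $z$. Otherwise let $B_z=\{1..M\}$.

Let $E^\circ$ be the event that $z$ reaches a good block and $E_t(z,B_z)$ holds. On $E^\circ$, the depth-$d_1$ node of $z$ contains no example within $\delta M$ of $z$. Fix $y$, take $B=B_z$, and put $Y_t^\circ=Y_t\mathbf 1[E^\circ]$. By (R3),
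$$\mathbb EY^\circ_t\le-\tfrac q{16}\Pr(E^\circ)+2M^{-3/2},\qquad \mathbb E(Y_t^\circ)^2\le9\Pr(E^\circ).$$
Take $\lambda=q/200$ and use $e^x\le1+x+x^2$ for $|x|\le1$. This gives
$$\mathbb Ee^{\lambda Y_t^\circ}\le1+2\lambda M^{-3/2}\le e^{\lambda\tau/2}.$$
Hence
$$\Pr\Big(\sum_tY^\circ_t\ge T\tau|B_z|\Big)\le e^{-\lambda T\tau|B_z|/2}\le\exp(-|B_z|M^{2a}).$$
An input near an isolated example is determined by that example and $B_z$. By (5), the sum of these bounds over all $(z,y)$ is at most
$$2N\exp(-M^a)+2^{M+1}\exp(-M^{1+2a}).\tag{6}$$

**Counting the errors.** With probability $1-o(1)$, Claim 7.3 holds for the weights of all $T$ trees. An accepted pair outside $D$ is then of one of three kinds.

- It equals $(x_k,-y_k)$. Then $(x_k,y_k)$ was rejected, because the left sides of (3) for the two classes have a nonpositive sum.
- Its input is not a training input and lies in a good block in every tree. The expected number of these is at most (6).
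- It lies in a bad block in some tree. The filter keeps at most $T\cdot M^{-10}2^{d_0}\cdot M^5\le NM^{-7}$ of these.

By Markov's inequality, with probability $1-o(1)$ at most $NM^{-6}$ examples are rejected and at most $NM^{-6}$ false pairs are kept.

A block contains $O(M^4)$ examples, so a block that fills up holds at least $M^5/2$ false pairs. Across all trees, $O(TNM^{-11})$ blocks fill up. The filter therefore discards $O(NM^{-5})$ examples. This proves part 1.

If $N\le\exp(M^c)$, then with probability $1-o(1)$ all examples are clean and no block is bad. Both $N\exp(-M^a)$ and (6) are $o(1)$. Exactly the training examples are accepted, and no block fills up. This proves part 2. ∎

### 7.3. Proof of Theorem 5.2

With probability $1-o(1)$, no cell is bad. The training inputs are then distinct, so every tree predicts $y_k$ at $x_k$.

For any other $z$, we have $\Pr(E_t(z,B_z))\ge|B_z|M^{-1-a}$. This is trivial when $B_z=\{1..M\}$. Otherwise it follows from (R1), since $z$ and its nearby example follow the same path until an attribute of $B_z$ is tested.

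On this event, outside probability $M^{-3/2}$, (R2) and (R3) give $\mathbb E[1-y\,t(z)\mid U]\ge q-q^2$. Each tree therefore votes against $y$ with probability at least $q|B_z|M^{-1-a}/8$. A unanimous vote for $y$ has probability at most $\exp(-|B_z|M^{2a})$, and the sum (6) is $o(1)$. ∎

## 8. Discussion and Conclusions

A fully grown tree stores information in proportion to its training set. This is why a larger dataset does not raise the threshold. Bagging hides an example from a constant fraction of the trees, and (4) shows that these trees cannot mask the others. There is no conflict with the differential privacy guarantee for bagging of Liu et al. (2021), which becomes vacuous when an example is almost certain to be drawn by some tree.

The results have limits. They are asymptotic, the constant $c$ is small, and they give no guarantee at the sizes used in existing experiments. Assumption (1) excludes noiseless classes and one-hot encodings. For $N>\exp(M^c)$, we prove recovery of almost all examples rather than all. The running time is exponential in $M$, and we do not know whether an efficient attack exists near the threshold when $M\gg\log N$.

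## Impact Statement

This work analyzes a known vulnerability. It indicates that a fully grown forest should be handled as confidential data, even when it was trained with bagging and its counts have been removed.

## A. Proof of Stability (Claim 7.1)

Put $n=n_d\ge M^a$ and $K=\lceil M^{5c}\rceil$.

**Independent scores.** The law of an example in $C$ is a mixture in which the uniform law has weight $\kappa^2$. Reveal all mixture components and classes. Also reveal all attribute values, except those of the weight-one examples from the uniform component.

Outside probability $e^{-\Omega(n)}$, each class has $\Theta(n)$ unrevealed examples. For each free attribute, $S_\pm$ is then a constant plus a sum $Q_\pm$ of $\Theta(n)$ fair signs. All these sums are independent.

Call a free attribute *typical* if $|Q_+|,|Q_-|\le n^{0.6}$. This fails with probability $e^{-\Omega(n^{0.2})}$. For a typical attribute, both children have weight $\Theta(n)$, so the partial derivatives of (2) in $W_\pm,S_\pm$ are locally $O(1)$. A change of weights of size $M^{4c}$ thus moves its score by less than $K/2$. If all free attributes are typical, a candidate that wins by more than $K$ under $w$ also wins under $w'$.

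**Scores rarely fall in short windows.** Let $s$ be the sign of $W_-S_+-W_+S_-$, with $s=1$ at zero. On typical values, consider the map
$$(Q_+,Q_-)\mapsto(Q_++4Ks,\;Q_--4Ks).$$
It preserves $s$, so it is injective. It preserves $S$ and raises the score by at least $4K$. By the ratio of consecutive binomial coefficients, it multiplies probabilities by at least $1-O(Kn^{-0.4})$. Hence, for all real $u$,
$$\Pr(u\le G_j<u+4K)\le\gamma\Pr(G_j\ge u+4K)+e^{-\Omega(n^{0.2})},\qquad\gamma=O(Kn^{-0.4}).\tag{7}$$

**Huge cells.** By (7) and independence, some two free attributes have scores within $K$ with probability $O(M^2Kn^{-0.4})$. Together with the earlier exceptions, this is at most $\exp(-M^c/4)$. Otherwise, let $J_C$ consist of all free attributes. It has $\pi^w_C(J_C)\ge1-(1-\kappa)^m$.

**Other cells.** Here $\gamma\le M^{-a/3}$ and $n\le\exp(M^c)$. Scores of free attributes lie in $[0,W]$. By (7), Chernoff's bound and a union bound, all integers $u$ satisfy
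$$\#\{j:u\le G_j<u+4K\}\le4\gamma\,\#\{j:G_j\ge u+4K\}+M^{1/4},$$
with total failure probability at most $\exp(-M^{3c})$.

Let $J_C$ contain the attributes with fewer than $10(M/m)\ln M$ strictly better ones. With probability at least $1-M^{-10}$, a member of $J_C$ is a candidate, and then the winner is in $J_C$. By the last display, each $j\in J_C$ has at most $M^{1/2-a/4}$ rivals with score within $K$ of $G_j$.

Fix such a rival $i$. Take an ordered candidate list that contains $i$ and is won by $j$. There are at least $M/2$ ways to replace $i$ by an unused attribute of score below $G_j$, and $j$ still wins. Each resulting list arises at most $m$ times. So, given that $j$ wins, $i$ is a candidate with probability at most $2m/M$. Summing over rivals gives at most $2M^{-a/4}\le\theta$. ∎

## B. Proof of Regularity (Claim 7.2)

The block has $\Theta(M^4)$ examples, $M'\ge\kappa M$ free attributes, and $e^{O(\log^2M)}$ subcells of depth at most $d_2$. Each property of the data established below fails with probability $\exp(-\Omega(M^{3c}))$.

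### B.1. Preliminary facts and (R0)

**(F1)** For each subcell $C$ of depth at most $d_2$, each class $y$, and each $\varphi(w)\in\{1,w,w^2,\mathbf 1[w=1]\}$,
$$\sum_{k\in I(C):\,y_k=y}\varphi(w_k)=(1\pm M^{-c})\,P(C,y\mid C_0)\sum_{k\in I(C_0)}\varphi(w_k).$$
This is Chernoff's bound: the summands are at most $M^{6c}$ and the mean is $\Omega(M^b)$.

The subcells are therefore balanced and contain in-bag examples of both classes. Claim 7.1 gives their stability. Since $2\delta M\le M'/4$, Hoeffding's bound gives the distance condition. This proves (R0).

In particular, at any node with two in-bag examples, all candidates are constant with probability at most $(1-2\delta)^m$.

**(F2)** Fix a family of at most $\exp(M^{3a})$ pairs $(V,\mathcal E)$, with $V\subseteq I(C_0)$, $|V|\le M^{2a}$ and $\mathcal E\subseteq\{\pm1\}^V$. Put $\mu=M'|\mathcal E|2^{-|V|}$. For every pair, the number of free attributes of $C_0$ whose column on $V$ belongs to $\mathcal E$ lies in
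$$[\mu/2-M^{0.1},\;2\mu+M^{0.1}].$$
Under the uniform law, each failure has probability $e^{-\Omega(M^{0.1})}$. The true law multiplies this by at most $\kappa^{-2|V|}$, and $3a\le0.03$, so a union bound applies.

Every pair used below is specified by $V$, a choice of classes on $V$, a sign vector on $V$, an index, and a parameter from a fixed finite set. The family of all such choices is small enough.

**(F3)** Any two in-bag examples share a node of depth $d_1$ with probability at most $4M^{a-4}$ over the random orders.

Fix $k\ne l$ and a subcell $C$ of depth less than $d_1$. Let $w'$ set the weights of $k$ and $l$ to zero. Then $\pi_C^{w'}$ is independent of $x_k,x_l$, and $\sum_j\pi_C^{w'}(j)^2\le m/M$. By Hoeffding's bound, it gives mass at most $1/2+\theta$ to $\{j:x_{kj}=x_{lj}\}$, outside probability $\kappa^{-2}e^{-2\theta^2M/m}$. Take a union bound over $k,l,C$.

By stability, each split keeps $k$ and $l$ together with probability at most $(1/2+\theta)/(1-\theta)+M^{-9}\le1/2+2\theta$. Multiplying over the $d_1-d_0=O(\log M)$ levels proves (F3).

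### B.2. Every attribute is tested: (R1)

An attribute with an ordinary score almost never wins. We show that a few preceding splits can raise its score enough.

Choose a large integer $\ell$, and then a small $\zeta>0$, such that $\lambda=(1+5\zeta)/(1-2^{-\ell})$ satisfies
$$\lambda^2/2+3\zeta\ell<1/2+a/2.\tag{8}$$
Consider a node containing the in-bag example $k$, at a depth between $d_1-\ell-1$ and $d_1-1$. Let $V$ be its set of in-bag examples. Put $p=W_+/W$, $e_l=w_l(\mathbf 1[y_l=1]-p)$ and $\sigma=\|e\|_2$.

By (F1), $W=\Theta(M^a)$, $p$ is bounded away from 0 and 1, and $\Omega(W)\le\sigma^2\le M^{3c}W$. For a non-constant $u\in\{\pm1\}^V$ with weighted mean $\bar u$, define
$$Z(u)=\frac{\langle e,u\rangle}{\sigma\sqrt{(1-\bar u^2)\ln M}}.$$
By (2), attributes are ranked by the value of $|Z|$ on their columns. Call a column *strong* if $|Z|\ge1+\zeta$.

By Hoeffding's bound, applied to $\langle e,u\rangle$ and to $\bar u$, a uniform column is strong with probability at most $3M^{-1/2-\zeta/2}$. By (F2), there are $o(M/m)$ strong attributes. A strong candidate wins when no other candidate is strong. Therefore
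$$\text{each strong attribute is selected with probability at least } m/(2M).\tag{9}$$

**One step.** Let $u$ be the column of an attribute that is free at this node and not strong. Fix $|\xi|\le0.8$. We claim that, with probability at least $M^{-\xi^2/2-3\zeta}$, the value of $Z(u)$ in the child containing $k$ is within $\zeta$ of $(Z(u)+\xi)/\sqrt2$.

By (F1), $|\bar u|$ is bounded away from 1. Since $u$ is not strong, $\langle e,u\rangle=o(W)$. The $w$-weighted mean of $u$ in each class is thus $\bar u+o(1)$. By (F1), so is its $w^2$-weighted mean. Hence the vector $e'_l=e_l(u_l-\bar u)/\sqrt{1-\bar u^2}$ satisfies
$$\langle e,e'\rangle=o(\sigma^2),\qquad\|e'\|_2=(1+o(1))\sigma.$$

Let $v$ be a uniform sign vector on $V$ with $v_k=1$, and put
$$X=\frac{(\langle e,v\rangle,\langle e',v\rangle)}{\sigma\sqrt{\ln M}}.$$
All entries of $e$ and $e'$ are $O(M^{3c})=o(\sigma/\ln M)$. Expanding $\ln\cosh$ shows that (T2) applies with $L=\ln M$. It applies along every sequence of such configurations, so its conclusion is uniform. With probability at least $M^{-((1+2\zeta)^2+\xi^2)/2-o(1)}$, both of the following hold:

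1. $X$ is within $\zeta/2$ of $(1+2\zeta,\xi)$.
2. In each of the four groups defined by $(y_l,u_l)$, the examples with $v_l=1$ carry a fraction $1/2\pm M^{-a/3}$ of $\sum w_l$ and of $\sum w_l^2$.

Here we used that the second condition fails with probability $M^{-\omega(1)}$, by Hoeffding's bound.

By (F2), at least $M^{1-((1+2\zeta)^2+\xi^2)/2-o(1)}\gg M^{0.1}$ attributes $i$ satisfy both conditions with $v_l=x_{ki}x_{li}$. All of them are strong. By (9), one of them is selected with probability at least $M^{-\xi^2/2-3\zeta}$.

The child containing $k$ is then $\{l:v_l=1\}$. Mark its quantities with a tilde. By the second condition, $\tilde\sigma^2=(1/2+o(1))\sigma^2$, and both $\tilde p-p$ and $\tilde{\bar u}-\bar u$ are $O(M^{-a/3})$. The new numerator of $Z(u)$ equals
$$\tfrac12\langle e,u\rangle+\tfrac12\sqrt{1-\bar u^2}\,\langle e',v\rangle-\tilde W(\tilde p-p)(\tilde{\bar u}-\bar u).$$
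The last term is $O(M^{a/3})=o(\sigma)$. The new value of $Z(u)$ is therefore $(Z(u)+X_2)/\sqrt2+o(1)$, which proves the claim.

**Iteration.** Start at any node containing $k$ at depth $d_1-\ell-1$, and let $j$ be free there. Assume that its column has $Z\ge0$; otherwise reverse the signs below. Apply the step with $\xi=\lambda2^{-s/2}$ for $s=\ell,\dots,1$, stopping if $j$ becomes strong. If all steps are taken, then
$$Z\ge\lambda(1-2^{-\ell})-4\zeta=1+\zeta,$$
so $j$ is strong. By (8) and (9), $j$ is tested within these $\ell+1$ levels with probability at least $M^{-1-a/2}$.

If $B$ contains an attribute that is already fixed, $E_t(x_k,B)$ holds. Otherwise, sum the last bound over $j\in B$. At most $\ell+1$ of these events occur together, which gives (R1).

### B.3. Both classes occupy volume: (R2)

A subcell of depth $d_2$ has at most $M^{2b}$ examples. Put $s=\lceil(1/2+\beta)\log_2M\rceil$ and $g=\lceil4\beta\log_2M\rceil$.

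By (F2), at most $5M^{1/2-\beta}$ free attributes of $C_0$ are constant on any given $s$ in-bag examples. A split keeps them together with probability at most $6M^{-\beta}$. The probability that some node $g$ levels below has $s$ in-bag examples is therefore at most $M^{2bs}(6M^{-\beta})^g=o(1)$.

Follow an in-bag example of class $-y$. With probability $1-o(1)$, within $g$ levels it reaches either a leaf, which has class $-y$, or an impure node with fewer than $s$ in-bag examples.

In the second case, (F2) gives $\Omega(M^{1/2-\beta})$ attributes that separate the two classes perfectly. One is a candidate with probability $\Omega(M^{-\beta})$, and the Gini rule then selects a perfect split.

So, with probability $\Omega(M^{-\beta})$, a leaf of class $-y$ occupies at least a fraction $2^{-g-1}$ of the subcell. This gives $\mathbb E[1-y\bar t\,]=\Omega(M^{-5\beta})\ge q$.

### B.4. No spurious residuals: (R3)

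Let $V$ be a nonempty set of at most $M^{2a}$ in-bag examples of the block, with arbitrarily assigned classes. Grow a tree $t$ from $V$ alone, stopping also at any node whose candidates are all constant. Under (R0), this extra rule changes the law of any one path by only $e^{-\Omega(m)}$. Put $h=d_2-d_1$. For $z\in C_0$ and $k\in V$, define
$$\Phi_z(V)=\mathbb E\big[t(z)-\text{average of }t\text{ over }C_0\big],$$
$$\Psi_{z,k}(V)=\Pr(z\text{ and }x_k\text{ share a node after }h\text{ splits}).$$
Both are averages over the random orders, so both are functions of the data.

**Means under uniform data.** Suppose for now that the inputs are uniform on $C_0$. Flipping a free attribute in all examples mirrors the tree. The mean of $t(z)$ therefore does not depend on $z\in C_0$, and $\Phi_z(V)$ has mean zero.

Next, condition on an $x_k$ at distance more than $\delta M$ from $z$. After flips, we may assume that $x_k$ equals 1 on all free attributes. The law of the tree is then invariant under permutations of these attributes. If the path of $x_k$ has $h$ splits, the first $h$ test a uniformly random $h$-set of them. Thus $\Psi_{z,k}(V)$ has mean at most $(1-\delta)^h\le M^{-a\delta}=q^4$.

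**Concentration.** Both functions are linear combinations of probabilities concerning single paths. They are unchanged if all nodes at one depth share their random order. For fixed orders, the tree then reads at most $m|V|$ columns. Apply (T1) to the independent columns, with $\rho=M^{2a-1/2}$. Each function deviates from its mean by more than $q^4$ with probability at most $\exp(-M^{0.45})$.

**All inputs at once.** Call $V$:

- *$z$-misleading* if $|\Phi_z(V)|>q^4$;
- *$(z,k)$-misleading* if $k\in V$, $x_k$ is more than $\delta M$ from $z$, and $\Psi_{z,k}(V)>2q^4$.

Disjoint sets involve independent data. Given $x_k$, so do sets that overlap only in $k$. Choosing a set and its classes, and passing from the uniform law to the true one, costs a factor at most $\exp(M^{3a})$ per set. Consequently, outside probability
$$O(2^MM^4)\exp\big(M(M^{3a}-M^{0.45})\big)\le e^{-M},$$
no $z$ has $M$ disjoint $z$-misleading sets, and no $(z,k)$ has $M$ $(z,k)$-misleading sets that overlap only in $k$.

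Fix $z$ and take unions of maximal such families. We obtain a set $H$ that meets every $z$-misleading set. For each $k$, we also obtain a set $H_k\not\ni k$ that meets every $(z,k)$-misleading set; note that $\{k\}$ itself is never $(z,k)$-misleading. Each of these sets has at most $M^{1+2a}$ elements.

List all pairs within $H$, and all pairs $\{k,l\}$ with $k\in H$ and $l\in H_k$. By (F3), the depth-$d_1$ node $U$ of $z$ contains a listed pair with probability at most
$$2M^{2+4a}\cdot4M^{a-4}\le M^{-3/2}.$$

Suppose that $U$ contains no listed pair and no in-bag example within $\delta M$ of $z$. Then $U$ contains at most one $k\in H$. If it contains one, it misses $H_k$, so its in-bag set is not $(z,k)$-misleading.

Hence, outside probability $2q^4+e^{-\Omega(m)}$, the depth-$d_2$ node of $z$ misses $H$, and its in-bag set is not $z$-misleading. Since $|r_t|\le2$,
$$|\mathbb E[r_t(z)\mid U]|\le5q^4+e^{-\Omega(m)}\le q^2.$$
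This proves (R3) and Claim 7.2. ∎

## C. Proof that Bad Cells Are Rare (Claim 7.3)

By the bounded-differences inequality, at least $N/4$ examples have weight one, outside probability $e^{-\Omega(N)}$. By Chernoff's bound, each cell of depth at most $d_0$ is balanced and has in-bag examples of both classes, outside probability $e^{-\Omega(M^4)}$. There are at most $3^M$ cells, which proves the first statement.

Call an example *exceptional* if it is not isolated or has weight above $M^{3c}$. By the choice of $\delta$, the first event has probability at most $\kappa^{-1}2^{-\kappa M/2}$. For the second, $\Pr(w_k\ge s)\le1/s!$. By Markov's inequality, at most $N\exp(-M^{2c})$ examples are exceptional, with probability $1-M^{-\omega(1)}$.

Call a cell *defective* if it meets the hypotheses but not the conclusion of Claim 7.1 (at depths less than $d_0$) or Claim 7.2 (for blocks). For disjoint cells, these events are independent given $w$ and the index sets. Each has probability at most $p=\exp(-M^c/4)$.

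Put $g=\lceil13\log_2M\rceil$. Outside probability $(2M+1)^gp$, no cell of depth less than $g$ is defective. Outside probability $3^M((2M)^gp)^{M^2}$, no cell has $M^2$ disjoint defective subcells exactly $g$ levels below it.

In any tree, group the nodes of depth $d\ge g$ by their ancestor at depth $d-g$. At most $M^22^{d-g}\le M^{-11}2^d$ of them are defective. Moreover, at most $N\exp(-M^{2c})\le M^{-11}2^{d_0}$ of the tree's blocks contain an exceptional example. Every bad node is of one of these two kinds, which proves the second statement.

If $N\le\exp(M^c)$, then $N\exp(-M^{2c})<1$, so no example is exceptional. No cell is huge, so each is defective with probability at most $\exp(-M^{2c})$. There are only $\exp(O(M^c\log M))$ cells of depth at most $d_0$, and a union bound proves the last statement. ∎
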